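\documentclass{siamltex}

\usepackage{amsmath, amssymb, amsfonts}

\newcommand\R{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\ones}{\mathbf 1}
\newcommand{\Flat}{\operatorname{Flat}}
\newcommand{\rkp}{\operatorname{rank}_+}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inequalities alone can determine the tree in the general Markov model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The model space of the $k$-state general Markov model on a tree is cut out by polynomial equalities, the phylogenetic invariants, together with polynomial inequalities. Allman, Rhodes, and Taylor gave such a description for nonsingular parameters. For the distributions they treat, the invariants already decide which trees fit. We show that once singular parameters are allowed, all information about the tree may lie in the inequalities. For every $k\ge 12$ and every binary tree $T$ with at least four leaves, we construct a strictly positive distribution that satisfies the invariants of all trees on those leaves, yet arises from stochastic parameters only on $T$. For caterpillar trees of any size we do the same for every $k\ge 4$, and so for DNA. Four states is optimal: for $k=3$ such distributions exist for $4$-leaf trees but for no sufficiently large tree, and for $k=2$ they never exist.
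\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Inequalities alone can determine the tree}{Inequalities alone can determine the tree}

\section{Introduction}
Evolutionary trees are commonly estimated from aligned molecular sequences by fitting a Markov model of state change along the edges. A site takes one of $k$ states, with $k=4$ for nucleotides and $k=20$ for amino acids, and is observed only at the leaves. The distributions that can be produced on a given tree form a semialgebraic set, its model space. Its defining equalities, the \emph{phylogenetic invariants}, have been studied since the work of Cavender and Felsenstein \cite{CF87} and Lake \cite{Lake87} as a means of telling trees apart. For generic parameters of the general Markov model, the invariants expressing rank conditions on edges suffice for that purpose \cite{AR06,CFS11}.

The inequalities were understood later. For two states they were found by Zwiernik and Smith \cite{ZS11} and by Klaere and Liebscher \cite{KL12}; see also \cite{ARSZ15}. Allman, Rhodes, and Taylor \cite{ART} gave a semialgebraic description for all $k$ and all binary trees, under the assumption that the parameters are nonsingular, and removed that assumption for $k=2$.

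In these settings the two kinds of constraint have separate jobs. The inequalities decide whether a distribution has a stochastic explanation, and the invariants decide on which trees it has one. More precisely, if $P$ arises from nonsingular stochastic parameters on one tree and satisfies the invariants of a second, then it arises from stochastic parameters on the second as well. For $k=2$ this holds without nonsingularity (Proposition \ref{prop:nonsing}). One might therefore expect the results of \cite{ART} to extend to a description of the full model space in which the tree enters only through its invariants.

\smallskip

We show that this fails as completely as it could. Say that a distribution \emph{isolates} a binary tree $T$ with $n\ge4$ leaves if it satisfies the invariants of all $(2n-5)!!$ binary trees on those leaves, but lies in the model space of $T$ alone. Our main result is that for $k\ge12$ every such tree is isolated by a strictly positive distribution. For caterpillar trees, $k\ge 4$ suffices. In the other direction, with three states the $4$-leaf trees can be isolated, but no sufficiently large tree can. Thus four, the number of nucleotides, is exactly the least number of states for which arbitrarily large trees can be isolated. We do not know the least $k$ that serves for all tree shapes.

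The examples must come from singular parameters, but they affect their nonsingular neighbors. There are nonsingular distributions on $T$ that come arbitrarily close to satisfying the invariants of every tree while staying a fixed distance from every other model space. There are also distributions arbitrarily near the model space of $T$, and a fixed distance from the others, whose invariants single out any other tree we choose.

The closest earlier work is that of Casanellas, Fern\'andez-S\'anchez, and Garrote-L\'opez \cite{CFG21}. They asked whether the variety nearest to a data point and the model space nearest to it can belong to different trees, and showed that this happens for $4$-leaf Jukes--Cantor trees near long branch attraction. Inequalities have also been used to identify trees in certain mixture models \cite{ARS12}. More recently, Currie et al.\ \cite{Currie} showed that three $3$-leaf Jukes--Cantor networks with the same variety have different, though overlapping, model spaces. Here the model is a single unmixed tree, and with a fixed number of states the inequalities separate all trees, on any number of leaves, at points where the invariants separate none.

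Several of our tools are borrowed. We use the classical interpretation of nonnegative rank by nested cones or polygons \cite{CR93,Vavasis}. Up to linear changes of coordinates at the leaves, the tensors in our two large constructions are known: one is a normal form for border rank three \cite{BL14}, and the other is the $n$-factor form of the Coppersmith--Winograd tensor \cite{CW90}. Our contribution to these constructions is a choice of coordinates in which nonnegativity encodes a tree. The three-state result draws on ideas of Draisma and Kuttler \cite{DK14} and of Seigal and Mont\'ufar \cite{SM18}.

\smallskip

The sections follow the number of states. In \S\ref{sec:defs} we fix notation and treat nonsingular parameters and $k=2$. Three states are considered in \S\ref{sec:three}, and caterpillars with four states in \S\ref{sec:four}. The main result and its consequences appear in \S\ref{sec:main}. The three main arguments can be read independently.

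\section{Definitions and Notations}\label{sec:defs}

\subsection{Model spaces and varieties}
Trees are binary, and any trees being compared have the same set of $n\ge4$ labeled leaves. \emph{Stochastic parameters} for the general Markov model GM($k$) on $T$ consist of a probability distribution on $k$ states at a root and a $k\times k$ Markov matrix on each edge, directed away from the root. The resulting distributions at the leaves form the compact \emph{model space} $\M_T$, which does not depend on the root \cite[Lemma 5.1]{ART}. Its Zariski closure is the variety $\V_T$, so $P\in\V_T$ means that $P$ satisfies all invariants of $T$. \emph{Real parameters} may have negative entries, but still have row sums $1$; their images lie in $\V_T$. Stochastic parameters are \emph{nonsingular} if the root distribution is positive and all the matrices are invertible.

\begin{definition}
A probability distribution $P$ \emph{isolates} $T$ if $P\in\V_{T'}$ for every tree $T'$, and $P\in\M_{T'}$ holds exactly for $T'=T$.
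\end{definition}

A tensor is viewed as a function $P(x)$ of the pattern $x$ of leaf states, and a product of functions on disjoint sets of leaves is a tensor product. We write $P\in\M_T$ for a nonzero nonnegative tensor whose normalization lies in $\M_T$. If fewer than $k$ states are named at a leaf, the others have probability zero.

\subsection{Flattenings and ranks}
Removing an internal node $v$ leaves three rooted trees, the \emph{branches} at $v$, which we identify with their leaf sets. Grouping indices by branch gives a $3$-dimensional tensor $\Flat_v(P)$. Similarly, a bipartition $A|B$ of the leaves gives a matrix $\Flat_{A|B}(P)$. If $P\in\V_T$ and $A|B$ is the split of an edge of $T$, this matrix has rank at most $k$. Every bipartition is a split of some tree, so all matrix flattenings of an isolating distribution have rank at most $k$.

The \emph{nonnegative rank} $\rkp$ of a nonnegative tensor is the least number of nonnegative rank-one tensors summing to it. Conditioning on the state at $v$ shows that
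\begin{equation}\label{eq:node}
P\in\M_T\quad\Longrightarrow\quad \rkp\Flat_v(P)\le k\ \text{ for all internal nodes $v$ of $T$.}
\end{equation}

A tensor has \emph{border rank} at most $k$ if it is a limit of sums of $k$ real rank-one tensors. Suppose its entries sum to $1$. The factors in the approximating sums can be perturbed to have nonzero sums, and then normalized. Placing identity matrices on internal edges, we see that on every tree the tensor is a limit of images of real parameters. In particular, it lies in every $\V_T$.

All our examples are verified through the following criterion.

\begin{lemma}\label{lem:criterion}
Let $P$ have border rank at most $k_0$ and lie in the GM($k_0$) model space of $T$. Suppose every $T'\ne T$ has a node $v$ with $\rkp\Flat_v(P)>k_0$. Then for every $k\ge k_0$, a strictly positive distribution of border rank at most $k$ isolates $T$ for GM($k$).
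\end{lemma}

\begin{proof}
Introduce a new state, and add to $P$ the indicator of the pattern with that state at every leaf. The result lies in the GM($k_0+1$) model space of $T$ and has border rank at most $k_0+1$. In a nonnegative decomposition of a node flattening, a term that is positive at the new pattern vanishes elsewhere, since no pattern in the support mixes new and old states. Hence the nonnegative rank of each node flattening increases by one. Repeating this step, we may assume $k=k_0$.

By \eqref{eq:node}, the normalization of $P$ lies outside the compact set $\bigcup_{T'\ne T}\M_{T'}$. Apply at each leaf a positive Markov matrix close to the identity. This makes the distribution strictly positive, keeps it in $\M_T$ and outside the other model spaces, and does not raise its border rank.
\qquad\end{proof}

\subsection{Building stochastic parameters}
It is convenient to construct parameters without normalizing at each step.

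\begin{definition}
A set of functions of the leaf states of a rooted tree is \emph{realizable} if, for a single choice of Markov matrices, every member is a nonnegative combination of the $k$ conditional distributions of the leaves given the root state.
\end{definition}

On a single leaf, the set of all nonnegative functions is realizable. The cone generated by a realizable set is realizable. Given stochastic parameters on $T$, the conditional distributions of a branch at $v$ given the state at $v$ form a realizable set on that branch.

\begin{lemma}\label{lem:build}
Let $\mathcal F,\mathcal F'$ be realizable on disjoint rooted trees.
\begin{romannum}
\item A cone generated by at most $k$ products $ff'$, with $f\in\mathcal F$ and $f'\in\mathcal F'$, is realizable on the tree formed by attaching both roots to a new root.
\item Any nonzero finite sum of such products lies in the model space of the tree formed by joining the two roots by an edge.
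\end{romannum}
\end{lemma}

\begin{proof}
For (i), discard zero products and scale all factors to sum to $1$. Each factor of the $h$th product is then a convex combination of conditional distributions. Use its coefficients as row $h$ of the matrix on the corresponding new edge, and fill any unused rows arbitrarily. For (ii), expand the sum in products of conditional distributions. The coefficients are nonnegative, and after normalization they give the joint distribution at the ends of the new edge.
\qquad\end{proof}

\subsection{Nonsingular parameters and two states}
The following is a short consequence of arguments in \cite{AR06,ART}. It shows that no distribution covered by the descriptions in \cite{ART} isolates a tree.

\begin{proposition}\label{prop:nonsing}
Let $P\in\M_T$, and suppose that either $P$ arises from nonsingular stochastic parameters on $T$, or $k=2$. If $\Flat_{A|B}(P)$ has rank at most $k$ for all splits $A|B$ of $T'$, then $P\in\M_{T'}$. If the parameters are both positive and nonsingular, then moreover $T'=T$.
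\end{proposition}

\begin{proof}
Take the parameters to be nonsingular, and let $e$ be an edge of $T$ whose split is not in $T'$. There are leaves $a,b,c,d$ such that $e$ separates $a,b$ from $c,d$, while an edge of $T'$ separates $a,c$ from $b,d$. Let $C$ be the joint distribution at the two internal nodes of this quartet in $T$. The $ac|bd$ flattening of the quartet marginal is
$$(M_a\otimes M_c)^T D\,(M_b\otimes M_d),$$
where the $M$'s are invertible and $D$ is diagonal with the entries of $C$ on its diagonal. Its rank is at most $k$, so the invertible matrix $C$ has one nonzero entry in each row and column. The product of the Markov matrices along the path between the two nodes is therefore a permutation matrix. Each factor then has a nonnegative inverse, and so is a permutation matrix. In particular this holds on $e$, which is impossible for positive parameters. After relabeling hidden states we may contract all such edges $e$, and then resolve the contracted tree to $T'$ using identity matrices.

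Now let $k=2$, and delete each edge of $T$ whose end variables are independent. Then $P$ is the product of its marginals on the leaf sets $L_i$ of the components. If $|L_i|\ge2$, the marginal on $L_i$ has nonsingular parameters, so by the first part it arises on the subtree of $T'$ spanned by $L_i$. An edge shared by two of these subtrees would have a flattening of rank at least $4$. They are thus edge-disjoint, and hence disjoint since $T'$ is binary. Rank-one matrices on the remaining edges give $P\in\M_{T'}$, as in \cite[Propositions 5.3 and 5.4]{ART}.
\qquad\end{proof}

\section{GM($3$) on small and large trees}\label{sec:three}

\subsection{The $4$-leaf tree}
Proposition \ref{prop:nonsing} does not extend to singular parameters with three states.

\begin{proposition}\label{prop:quartet}
For $k\ge3$, the tree $12|34$ is isolated by a strictly positive distribution of border rank at most $k$.
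\end{proposition}

\begin{proof}
Use the states $\pm1$ at each leaf, and let
$$P(x)=2+x_1x_2+x_3x_4=(1+x_1x_2)\cdot 1+1\cdot(1+x_3x_4).$$
This tensor has rank at most $3$. The three products $(1+x_1)(1+x_2)$, $(1-x_1)(1-x_2)$, and $1\cdot1$ generate a cone containing $1+x_1x_2$ and $1$. The same applies to leaves $3,4$, so by Lemma \ref{lem:build}, $P$ lies in the GM($3$) model space of $12|34$.

The matrix $\Flat_{13|24}(P)$ has rank $3$, and its columns are the functions $2\pm x_1\pm x_3$. If its nonnegative rank were $3$, these would be nonnegative combinations of three linearly independent affine functions of $(x_1,x_3)$, each nonnegative at the points $(\pm1,\pm1)$. The region where all three are nonnegative would be a triangle containing the square $[-1,1]^2$, of area $4$, and contained in the square $|x_1|+|x_3|\le2$, of area $8$. This is impossible, as a triangle in a square covers at most half of it. The same argument applies to $14|23$, and Lemma \ref{lem:criterion} completes the proof.
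\qquad\end{proof}

\subsection{Large trees}
To show that this example has no analog on large trees, we first find a stretch of the tree on which transfer matrices commute. The opening step of the proof, a reduction to boundedly many indices, is a form of \cite[Lemma 4.4]{DK14}.

\begin{lemma}\label{lem:window}
Let $P(x_0,\dots,x_{127})$ be a nonzero real tensor, of any format, whose matrix flattenings all have rank at most $3$. Then for some $0\le j\le120$ and $1\le r\le3$,
\begin{equation}\label{eq:window}
P(x)=\mathbf u(x_0,\dots,x_j)^T\,\Phi_{j+1}(x_{j+1})\cdots\Phi_{j+6}(x_{j+6})\,\mathbf v(x_{j+7},\dots,x_{127}).
\end{equation}
Here the values of $\mathbf u$ span $\R^r$, as do those of $\mathbf v$. The values of each $\Phi_i$ are $r\times r$ matrices whose span contains $I$, and they commute with the values of $\Phi_{i'}$ for $i'\ne i$.
\end{lemma}

\begin{proof}
For disjoint index sets $A,B$, let $\rho(A,B)$ be the rank of the $A|B$ flattening after every other index $i$ has been contracted with a generic vector $\omega_i$. Then $1\le\rho\le3$, and $\rho$ is monotone in each argument.

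Suppose $S$ is disjoint from $A\cup B$, and $\rho(A\cup\{i\},B)=\rho(A,B)$ for all $i\in S$. We claim that $\rho(A\cup S,B)=\rho(A,B)$. Fix generic vectors outside $A\cup B\cup S$, and let $(\omega_i)_{i\in S}$ range over an open box on which the $A|B$ flattening has its generic rank. For each $i\in S$ its row space equals that of the $A\cup\{i\}|B$ flattening, and so does not depend on $\omega_i$. The row space is therefore constant on the box. By multilinearity it contains all rows of the $A\cup S|B$ flattening, proving the claim.

Let $r_0$ be the maximum of $\rho$, attained at $(A',B')$. By the claim, we can start from $A=\emptyset$ and add elements of $A'$, each raising $\rho(A,B')$, until the value $r_0$ is reached. Doing the same on the other side gives $\rho(A,B)=r_0$ with $|A|,|B|\le2$.

Put $E=A\cup B$, and fix generic $\omega_i$ for $i\notin E$. For $S$ disjoint from $E$, let $N(x_S)$ be the $A|B$ matrix obtained by fixing the states on $S$ and contracting the other indices outside $E$. For $S=\emptyset$ this is a matrix $N_0$ of rank $r_0$, with a rank factorization $N_0=GH$. For disjoint $S,S'$, the matrix
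$$\begin{pmatrix}N_0&N(x_{S'})\\ N(x_S)&N(x_S,x_{S'})\end{pmatrix}$$
has rank at most $\rho(A\cup S,B\cup S')=r_0$. As this holds for all $S,S'$, we can write $N(x_S)=G\Phi_S(x_S)H$, and then $\Phi_{S\cup S'}=\Phi_S\Phi_{S'}=\Phi_{S'}\Phi_S$. Consequently
$$P(x)=\Lambda_{x_E}\Big(\prod_{i\notin E}\Phi_i(x_i)\Big)$$
for certain linear functionals $\Lambda_{x_E}$. Also $\sum_s\omega_i(s)\Phi_i(s)=I$.

Let $X_j$ be the span of the products $\prod_{i\le j,\,i\notin E}\Phi_i(x_i)$, and define $Y_j$ likewise using $i>j$. These spaces have dimensions between $1$ and $9$, with $X_j$ increasing and $Y_j$ decreasing. So at most $4+8+8=20$ indices $i\in\{1,\dots,126\}$ lie in $E$ or have $(X_{i-1},Y_{i-1})\ne(X_i,Y_i)$. At least $106$ indices remain, in at most $21$ runs, and hence six of them, $j+1,\dots,j+6$, are consecutive. For these $i$ we have $X_j\Phi_i(x_i)\subseteq X_j$ and $\Phi_i(x_i)Y_j\subseteq Y_j$.

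Let $E^-,E^+$ be the parts of $E$ before and after these six indices. Pair the spaces $\bigoplus_{x_{E^-}}X_j$ and $\bigoplus_{x_{E^+}}Y_j$ by
$$\beta(\xi,\eta)=\sum_{x_E}\Lambda_{x_E}\big(\xi_{x_{E^-}}\,\eta_{x_{E^+}}\big).$$
The patterns $(x_0,\dots,x_j)$ give spanning vectors of the first space, and the patterns $(x_{j+7},\dots,x_{127})$ of the second. Since $\beta(\xi\Phi_i(x_i),\eta)=\beta(\xi,\Phi_i(x_i)\eta)$, the six families of matrices act on the quotients by the left and right kernels of $\beta$. In dual bases of these quotients we obtain \eqref{eq:window}. Their dimension $r$ is the rank of a flattening of $P$, so $1\le r\le3$.
\qquad\end{proof}

\smallskip

We also need two facts that belong to the description of $2\times2\times2$ tensors of nonnegative rank at most $3$ in \cite{SM18}. We include direct proofs.

\begin{lemma}\label{lem:222}
Let $R$ be a nonnegative tensor indexed by $\{0,1\}^3$.
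\begin{romannum}
\item If the determinants of two parallel slices of $R$ have nonnegative product, then $\rkp R\le3$.
\item If $R=p_1p_2p_3+q_1q_2q_3$ for real vectors with $p_i(0)q_i(0)p_i(1)q_i(1)<0$ for each $i$, then $\rkp R>3$.
\end{romannum}
\end{lemma}

\begin{proof}
(i) After exchanging columns if necessary, both determinants are nonnegative. Lowering the upper left entry of a slice to zero makes its determinant nonpositive, so at some intermediate value the slice has rank at most $1$. The amounts removed from the two slices form one further rank-one term.

(ii) For each $i$, exactly one of $p_i,q_i$ changes sign. If some $p_i$ and some $q_j$ did so, both terms of $R$ could be made negative at once. We may thus assume that all $q_i$ change sign, and then $p_1p_2p_3>0$. Positive rescalings in each index, which preserve nonnegative rank, turn $R$ into
$$\mu_1\mu_2\mu_3\,(1+f_1f_2f_3),$$
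where $f_i=q_i/p_i$ and $\mu_i$ is the positive probability vector under which $f_i$ has mean zero. In this distribution the $f_i$ are centered and pairwise uncorrelated, while $\mathbb E(f_1f_2f_3)>0$. Suppose they were independent given a $3$-state variable $H$. The three functions $\mathbb E(f_i\mid H)$ would be pairwise orthogonal in the space of centered functions of $H$, which has dimension at most $2$. One of them would vanish, forcing $\mathbb E(f_1f_2f_3)=0$.
\qquad\end{proof}

\begin{theorem}\label{thm:three}
Let $k=3$, and suppose $T$ contains a path of $126$ internal nodes. If $P\in\M_T$ and all matrix flattenings of $P$ have rank at most $3$, then $P\in\M_{T'}$ for some $T'\ne T$. Hence, for GM($3$), no distribution isolates a caterpillar with at least $128$ leaves, or any tree with sufficiently many leaves.
\end{theorem}

\begin{proof}
Fix stochastic parameters for $P$. Treat each of the $128$ branches leaving the path as one index, in the order of the path, and apply Lemma \ref{lem:window}. Renumber so that the six indices it provides are $x_1,\dots,x_6$, belonging to branches $B_1,\dots,B_6$ at nodes $v_1,\dots,v_6$. By \eqref{eq:window}, the flattening on either side of each $v_i$ along the path has rank $r$.

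\smallskip

\emph{Case $r=3$.} Group the leaves into the four branches around the edge $v_1v_2$. As a matrix in the two outer indices,
$$P(\,\cdot\,,x_1,x_2,\,\cdot\,)=G^TD_{x_1}\,C\,D'_{x_2}H.$$
Here $C$ is the joint distribution at $v_1,v_2$, and the rows of $G,H$ are conditional distributions of the outer branches. The diagonal matrices $D_x,D'_y$ hold the conditional probabilities of patterns on $B_1,B_2$, so $\sum_x D_x=\sum_y D'_y=I$. Since $r=3$, the matrices $G,C,H$ have rank $3$. The flattening that groups $B_2$ with the left branch and $B_1$ with the right one shows that
$$\begin{pmatrix}C&D_xC\\ CD'_y&D_xCD'_y\end{pmatrix}$$
has rank $3$. Thus each $D_x$ commutes with each $CD'_yC^{-1}$.

Partition the states at $v_1$ according to the conditional distribution they give on $B_1$. The coordinate projections $\Pi_\alpha$ onto the classes lie in the algebra generated by the $D_x$. Define $\Pi'_\beta$ similarly at $v_2$. The matrices $\Pi_\alpha C\Pi'_\beta C^{-1}$ are then idempotents summing to $I$. Taking traces, the ranks of the blocks $\Pi_\alpha C\Pi'_\beta$ sum to $3$.

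A nonnegative matrix with at most three rows has nonnegative rank equal to its rank \cite{CR93}. So $C$ is a sum of three nonnegative rank-one matrices, each supported in one block. This expresses $P$ as a sum of three products of four functions, drawn from realizable sets on the four branches. By Lemma \ref{lem:build}, $P$ lies in the model space of the tree in which $B_1$ and $B_2$ are joined to each other.

\smallskip

\emph{Case $r\le2$.} If some $\Phi_i$ takes only scalar values, then $B_i$ is independent of the other leaves. It can be detached and reattached to a different edge by a rank-one matrix, and we are done. Otherwise $r=2$. The centralizer of a nonscalar $2\times2$ matrix $M$ is $\spn(I,M)$, so the values of each $\Phi_i$ span one and the same $2$-dimensional algebra $\mathcal A$.

We next reduce to two states per branch. Let $B$ be a branch at a node $v$, and suppose the columns of the flattening of $B$ against the other leaves span a plane $Z$. Let $\Gamma$ be the cone generated by the conditional distributions of $B$ given the states of positive probability at $v$. It contains those columns, so $\Gamma\cap Z$ is generated by a basis $\gamma_0,\gamma_1$ of $Z$, and this basis is realizable. As $\Gamma$ is polyhedral, the dual cones satisfy $(\Gamma\cap Z)^*=\Gamma^*+Z^\perp$. Hence the two coordinate functionals on $Z$ extend to functionals that are nonnegative on $\Gamma$. Applying these replaces each conditional distribution by a nonnegative vector in $\R^2$, and expresses $P$ in the basis $\gamma_0,\gamma_1$.

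Do this on the eight branches leaving $v_1,\dots,v_6$. We obtain a nonnegative tensor indexed by $\{0,1\}^8$ whose flattening at each $v_i$ has nonnegative rank at most $3$. It has the form \eqref{eq:window}, with $\Phi_i$ replaced by a basis $\Psi_i(0),\Psi_i(1)$ of $\mathcal A$. Call $i$ \emph{mixed} if $\det\Psi_i(0)\det\Psi_i(1)<0$.

Suppose three indices are mixed. Then $\mathcal A$ contains a matrix of negative determinant and can be diagonalized over $\R$, so the tensor is a sum of two nonzero real rank-one tensors. Contract the other five indices with generic positive vectors. The result satisfies the hypothesis of Lemma \ref{lem:222}(ii), but the middle one of the three nodes shows that its nonnegative rank is at most $3$. So at most two indices are mixed, and there are adjacent indices $i,i+1$ that are not.

Now reduce $P$ on the four branches around the edge $v_iv_{i+1}$, with the same bases as before on $B_i,B_{i+1}$. This gives four nonnegative $2\times2$ matrices
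$$N(s,t)=G^T\Psi_i(s)\Psi_{i+1}(t)H,\qquad s,t\in\{0,1\},$$
with $G,H$ invertible. They span a plane, so two of them, $N_0$ and $N_1$, generate their cone:
$$N(s,t)=c(s,t,0)N_0+c(s,t,1)N_1,\qquad c\ge0.$$
Since neither index is mixed, $\det N_0\det N_1\ge0$. The slice $c(s,\cdot,\cdot)$ represents multiplication by $\Psi_i(s)$ on $\mathcal A$ in two bases that do not depend on $s$. By the Cayley--Hamilton theorem, multiplication by $M\in\mathcal A$ has determinant $\det M$. Therefore $\det c(0,\cdot,\cdot)\det c(1,\cdot,\cdot)\ge0$ as well.

By Lemma \ref{lem:222}(i), both $c$ and the tensor with slices $N_0,N_1$ have nonnegative rank at most $3$. Lemma \ref{lem:build}(i) shows that $c$ defines a realizable pair of functions on the tree joining $B_i$ to $B_{i+1}$, and that $N_0,N_1$ define one on the tree joining the two outer branches. By Lemma \ref{lem:build}(ii), $P$ lies in the model space of the resulting tree $T'\ne T$.

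The last assertion follows since a binary tree with no path of $126$ internal nodes has a bounded number of leaves.
\qquad\end{proof}

\section{GM($4$) on caterpillar trees}\label{sec:four}

One more state removes the bound on the size of the tree. Label the leaves $0,1,\dots,m$, with $m=n-1\ge3$. Let $T$ be the caterpillar in which leaves $1$ and $2$ are joined first, and $3,\dots,m,0$ are then attached in order. Give leaves $1,\dots,m$ the states $0,1$, and give leaf $0$ the states $1,2,3$. For numbers $\sigma_1>\dots>\sigma_m>0$ and $x=(x_1,\dots,x_m)$, define
\begin{equation}\label{eq:cat}
P(1,x)=\sum_{i=1}^m x_i,\qquad P(2,x)=\sum_{i=1}^m(1-x_i),\qquad P(3,x)=\sum_{i=1}^m\sigma_ix_i.
\end{equation}
Nonnegative rank detects the order of the $\sigma_i$.

\begin{lemma}\label{lem:order}
Let $a,b,c\in\{1,\dots,m\}$ be distinct, and set $x_i=0$ for all other $i\ge1$ in \eqref{eq:cat}. If the resulting tensor, with the three indices $(x_a,x_b)$, $x_c$, and $x_0$, has nonnegative rank at most $4$, then $\sigma_c\le\min(\sigma_a,\sigma_b)$.
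\end{lemma}

\begin{proof}
Put $\mathbf o=(0,m,0)$ and $\mathbf w_i=(1,-1,\sigma_i)$. The slice at $(x_a,x_b)$ is the $2\times3$ matrix with rows
$$\mathbf o+x_a\mathbf w_a+x_b\mathbf w_b+x_c\mathbf w_c,\qquad x_c=0,1.$$
By hypothesis the slices are nonnegative combinations of at most four matrices $\mathbf h_j\otimes\mathbf r_j$, with $\mathbf h_j\in\R^2$ and $\mathbf r_j\in\R^3$ nonzero and nonnegative. Let $F$ be the span of these matrices, and let $\delta:F\to\R^3$ take the difference of the two rows.

The image $H$ of $\delta$ is spanned by those $\mathbf r_j$ for which $\mathbf h_j$ is not constant. It contains $\mathbf w_c$, which has entries of both signs, so $\dim H\ge2$. The kernel of $\delta$ contains the independent matrices $\ones\otimes\mathbf w_a$ and $\ones\otimes\mathbf w_b$. Since $\dim F\le4$,
$$\dim H=2,\qquad \ker\delta=\ones\otimes\spn(\mathbf w_a,\mathbf w_b).$$
The only nonnegative vectors in $\spn(\mathbf w_a,\mathbf w_b)$ are multiples of $\mathbf e_3=(0,0,1)$. Thus every $\mathbf r_j$ lies in $H$ or is a positive multiple of $\mathbf e_3$. As $\mathbf o,\mathbf w_a,\mathbf w_b$ span $\R^3$, so do the $\mathbf r_j$, and hence $\mathbf e_3\notin H$.

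Let $\lambda$ be the linear functional with kernel $H$ and $\lambda(\mathbf e_3)=1$. It is nonnegative on every $\mathbf r_j$, and so on every row of every slice. The row $\mathbf o$ has third entry zero, so its nonnegative expansion uses only $\mathbf r_j$ lying in $H$. Therefore $\lambda(\mathbf o)=\lambda(\mathbf w_c)=0$, and
$$0\le\lambda(\mathbf o+\mathbf w_a)=\lambda\big(\mathbf o+\mathbf w_c+(\sigma_a-\sigma_c)\mathbf e_3\big)=\sigma_a-\sigma_c.$$
The same holds with $b$ in place of $a$.
\qquad\end{proof}

\begin{theorem}\label{thm:four}
For $k\ge4$, every caterpillar with $n\ge4$ leaves is isolated by a strictly positive distribution of border rank at most $k$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:criterion} to \eqref{eq:cat} with $k_0=4$. The tensor $P$ has border rank at most $3$, being the limit as $\epsilon\to0$ of
$$\frac{\mathbf e_1-\mathbf e_2}{\epsilon}\otimes\prod_i(1+\epsilon x_i)
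+\frac{\mathbf e_3}{\epsilon}\otimes\prod_i(1+\epsilon\sigma_ix_i)
+\Big(m\mathbf e_2-\frac{\mathbf e_1-\mathbf e_2+\mathbf e_3}{\epsilon}\Big)\otimes1.$$

To see that $P\in\M_T$, we show by induction that
$$s_j=\sum_{i\le j}x_i,\qquad r_j=j-s_j,\qquad g_j=\sum_{i\le j}(\sigma_i-\sigma_j)x_i$$
form a realizable set on the rooted caterpillar with leaves $1,\dots,j$. This is clear for $j=1$. Writing $y=x_{j+1}$, we have
\begin{align*}
j\,s_{j+1}&=s_j\cdot(j+y)+r_j\cdot y,\\
r_{j+1}&=r_j\cdot y+(r_j+1)\cdot(1-y),\\
g_{j+1}&=\big(g_j+(\sigma_j-\sigma_{j+1})s_j\big)\cdot1.
\end{align*}
Only four distinct products occur. Their second factors are nonnegative, and their first factors lie in the cone generated by $s_j,r_j,g_j$, since $1=(s_j+r_j)/j$. Lemma \ref{lem:build}(i) gives the inductive step. The three functions in \eqref{eq:cat} are $s_m$, $r_m$, and $g_m+\sigma_ms_m$, so $P\in\M_T$ by Lemma \ref{lem:build}(ii).

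Finally, suppose $\rkp\Flat_v(P)\le4$ at every internal node of $T'$. If $T'$ displays the quartet $ab|c0$, then some node has $\{a,b\}$, $c$, and $0$ in three different branches. Lemma \ref{lem:order} gives $c>a,b$. So $T'$ and $T$ display the same quartets containing leaf $0$, and therefore $T'=T$.
\qquad\end{proof}

\smallskip

\emph{Remark.} Let $\sigma$ range over all positive vectors with distinct entries. The tensors \eqref{eq:cat} lie in one affine space, whose normalization is contained in every $\V_{T'}$. Each of the $m!/2$ caterpillars with leaf $0$ at one end is isolated for an open set of $\sigma$, and the tree is found by sorting the entries of $\sigma$. These open sets have the same Zariski closure, so no polynomial identity holds on one of them without holding on all.

\section{GM($k$) on arbitrary $n$-leaf trees}\label{sec:main}

We now prove the main result.

\begin{theorem}\label{thm:main}
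For $k\ge12$, every binary tree with $n\ge4$ leaves is isolated by a strictly positive distribution of border rank at most $k$.
\end{theorem}

The idea is to record $T$ as a repeated bisection of the unit interval, and to build a tensor for which a node with $12$ states can only cut an interval at its midpoint.

\subsection{The construction}
Let $W$ be the space of real polynomials in $z$ of degree at most $2$. The expression
\begin{equation}\label{eq:form}
\ip fg=\tfrac12\big(f(c)g''(c)-f'(c)g'(c)+f''(c)g(c)\big)
\end{equation}
has derivative zero in $c$, and defines a nondegenerate symmetric bilinear form on $W$. For every $c$,
\begin{equation}\label{eq:eval}
\ip f{(z-c)^2}=f(c),\qquad \ip f{z-c}=-\tfrac12f'(c),\qquad \ip f1=\tfrac12f''.
\end{equation}

Call one leaf of $T$ leaf $0$, draw the tree hanging from it, and number the other leaves $1,\dots,m$ from left to right. Assign $[0,1]$ to the neighbor of leaf $0$. Whenever an internal node has been assigned an interval, assign the left and right halves to its children. Leaf $a\ge1$ then receives an interval $[t_{a-1},t_a]$, with $0=t_0<\dots<t_m=1$. For example, $((1,2),(3,4))$ gives the points $0,\frac14,\frac12,\frac34,1$, while $(((1,2),3),4)$ gives $0,\frac18,\frac14,\frac12,1$.

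Each leaf has six states: a \emph{blank} of weight $0$, a \emph{double} of weight $2$, and four \emph{marks} of weight $1$. The marks are the following elements of $W$:
\begin{align*}
&1,\quad (z-p)^2,\quad (z-p)(z-q),\quad (z-q)^2 &&\text{at a leaf with interval $[p,q]$,}\\
&z^2,\quad z,\quad 1-z,\quad (1-z)^2 &&\text{at leaf $0$.}
\end{align*}
At every leaf the marks span $W$, and their cone contains $1$. Define
\begin{equation}\label{eq:PT}
P_T(x)=\begin{cases}
1&\text{if one leaf is double and the others are blank,}\\
\ip fg&\text{if two leaves have marks $f,g$ and the others are blank,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{lem:border}
The tensor $P_T$ has border rank at most $5$.
\end{lemma}

\begin{proof}
We use the identity of \cite{CW90}, with $n$ factors. Choose coordinates on $W$ in which $\ip fg=\sum_{\nu=1}^3\eta_\nu f^\nu g^\nu$, with $\eta_\nu=\pm1$. At leaf $a$, let $b_a$ and $d_a$ be the indicators of the blank and the double. Let $y_a^\nu$ give the $\nu$th coordinate of a mark, and vanish on the other states. Expanding the sum of five rank-one tensors
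$$\sum_{\nu=1}^3\frac{\eta_\nu}{\epsilon^2}\prod_a(b_a+\epsilon y_a^\nu)
-\frac1{\epsilon^3}\prod_a\Big(b_a+\epsilon^2\sum_\nu\eta_\nu y_a^\nu\Big)
+\frac{1-\epsilon\sum_\nu\eta_\nu}{\epsilon^3}\prod_a(b_a+\epsilon^3d_a),$$
we find that the negative powers of $\epsilon$ cancel and the constant term is $P_T$.
\qquad\end{proof}

\smallskip

\emph{Remark.} Each $P_T$ is obtained by evaluating one symmetric $n$-linear form on $\R\oplus W\oplus\R$ at a spanning set of vectors for each leaf. Thus the $P_T$, for all $n$-leaf trees, lie in a single orbit under invertible real changes of coordinates at the leaves. No property preserved by such changes can distinguish them.

\subsection{Stochastic parameters on $T$}

\begin{proposition}\label{prop:in}
The tensor $P_T$ is nonnegative and lies in the GM($12$) model space of $T$.
\end{proposition}

\begin{proof}
Let $A$ be the set of leaves below a node with interval $[p,q]$. On patterns on $A$, let $b_A$ be the indicator of the all-blank pattern, and let $d_A$ be given by the rule \eqref{eq:PT}. For $g\in W$, let $s_A[g]$ equal $\ip fg$ on each pattern with one mark $f$ and all other leaves blank, and zero elsewhere. We claim that
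\begin{equation}\label{eq:family}
b_A,\quad d_A,\quad s_A[(z-p)^2],\quad s_A[z-p],\quad s_A[q-z],\quad s_A[(z-q)^2]
\end{equation}
form a realizable set. Note that their cone contains $s_A[1]$.

At a leaf, every mark $f$ satisfies $f(p),f(q)\ge0$ and $f'(p)\le0\le f'(q)$. By \eqref{eq:eval} the functions \eqref{eq:family} are nonnegative, and so realizable.

Now let $A=B\sqcup B'$, where the children have intervals $[p,c]$ and $[c,q]$, with $c=(p+q)/2$. By induction and Lemma \ref{lem:build}(i), the following twelve products generate a realizable cone:
$$\begin{array}{lll}
b_B\,b_{B'},& d_B\,b_{B'},& b_B\,d_{B'},\\[2pt]
s_B[(z-c)^2]\,s_{B'}[1],\quad& s_B[c-z]\,s_{B'}[z-c],\quad& s_B[1]\,s_{B'}[(z-c)^2],\\[2pt]
s_B[(z-p)^2]\,b_{B'},& s_B[z-p]\,b_{B'},& s_B[c-z]\,b_{B'},\\[2pt]
b_B\,s_{B'}[(z-q)^2],& b_B\,s_{B'}[q-z],& b_B\,s_{B'}[z-c].
\end{array}$$
The first product is $b_A$. By \eqref{eq:form} and \eqref{eq:eval}, $d_A$ is the combination of the next five with coefficients $1,1,1,2,1$.

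For the remaining functions we use $s_A[g]=s_B[g]\,b_{B'}+b_B\,s_{B'}[g]$. The cone generated by $(z-p)^2$, $z-p$, and $c-z$ contains $1$, and hence $q-z$. Because $c$ is the midpoint, it also contains
$$(z-q)^2=(z-p)^2+2(q-p)(c-z).$$
So for each of the four polynomials $g$ in \eqref{eq:family}, $s_B[g]\,b_{B'}$ is a nonnegative combination of the third row. By symmetry, $b_B\,s_{B'}[g]$ is one of the fourth row. This proves the claim.

For $A=\{1,\dots,m\}$ the functions \eqref{eq:family} are exactly the six slices of $P_T$ at leaf $0$. Lemma \ref{lem:build}(ii) completes the proof.
\qquad\end{proof}

\subsection{Excluding the other trees}
Arrange the leaves in the cycle $0,1,\dots,m,0$, and say that $t_a$ is \emph{shared} by leaf $a$ and its successor. Each of the two leaves sharing a point $p$ has among its marks $(z-p)^2$ and a polynomial with a simple zero at $p$. For disjoint nonempty leaf sets $A,B$, a \emph{contact} is a point shared by a leaf of $A$ and a leaf of $B$. Let $Q_{A,B}$ be the matrix of values $\ip fg$, where $f$ runs over the marks at leaves of $A$ and $g$ over those of $B$. It has rank $3$.

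\begin{lemma}\label{lem:contact}
Suppose $\rkp Q_{A,B}=3$. Then $W$ has bases $\alpha_1,\alpha_2,\alpha_3$ and $\beta_1,\beta_2,\beta_3$, dual under \eqref{eq:form}, with the following properties.
\begin{romannum}
\item The cone $K$ of the $\alpha_j$ contains $1$ and all marks of $A$. Its dual, the cone $K^*$ of the $\beta_j$, contains $1$ and all marks of $B$.
\item For each contact $p$, the polynomial $(z-p)^2$ is a positive multiple of one of the $\alpha_j$, and of one of the $\beta_j$.
\end{romannum}
Moreover, $A$ and $B$ have at most one contact.
\end{lemma}

\begin{proof}
Write $Q_{A,B}$ as a sum of three nonnegative rank-one matrices. Since its rank is $3$, their factors lie in its column and row spaces, and so have the forms $f\mapsto\ip f{\beta_j}$ and $g\mapsto\ip{\alpha_j}g$. As the marks span $W$, the identity
$$\ip fg=\sum_{j=1}^3\ip f{\beta_j}\ip{\alpha_j}g$$
holds on all of $W$. Thus the $\alpha_j$ and $\beta_j$ are dual bases, and nonnegativity of the factors gives (i).

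For a contact $p$, write $(z-p)^2=\sum c_j\alpha_j$ with $c_j\ge0$. Two independent marks of $B$ vanish at $p$, and so are orthogonal to $(z-p)^2$. Being in $K^*$, they are combinations of those $\beta_j$ with $c_j=0$. Hence two of the $c_j$ vanish. Exchanging $A$ and $B$ completes (ii).

Suppose $p\ne q$ are both contacts. We may take $\alpha_1,\alpha_2$ proportional to $(z-p)^2,(z-q)^2$. These two polynomials pair to a nonzero value, so by (ii) and duality they are also proportional to $\beta_2,\beta_1$. Then $\alpha_3$ and $\beta_3$ vanish at $p$ and $q$, so $\alpha_3=au$ and $\beta_3=bu$ with $u=(z-p)(z-q)$. By (i), $a=\ip{\alpha_3}1\ge0$ and $b=\ip1{\beta_3}\ge0$. But then
$$1=\ip{\alpha_3}{\beta_3}=-\tfrac12ab\,(p-q)^2\le0,$$
a contradiction.
\qquad\end{proof}

\begin{proposition}\label{prop:out}
Let $v$ be an internal node of any tree on the leaves of $T$, with branches $A_0,A_1,A_2$ and $0\in A_0$. If $\rkp\Flat_v(P_T)\le12$, then the unions of the intervals of $A_1$ and of $A_2$ are the two halves of an interval.
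\end{proposition}

\begin{proof}
The tensor $P_T$ is supported on patterns of total weight $2$. The support of a nonzero term in a nonnegative decomposition of $\Flat_v(P_T)$ is a product set, so the weight on each branch is constant on it. Each of the weight types $(2,0,0)$, $(0,2,0)$, $(0,0,2)$ needs at least one term, because of the doubles. The type with weight $1$ on both $A_i$ and $A_j$ needs at least $\rkp Q_{A_i,A_j}\ge3$ terms. With only twelve terms available, $\rkp Q_{A_i,A_j}=3$ for all $i\ne j$.

By Lemma \ref{lem:contact}, each pair of branches has at most one contact. So the branch changes at most three times around the cycle, and the three branches are arcs. After exchanging $A_1$ and $A_2$ if necessary, their intervals have unions $[p,c]$ and $[c,q]$. Then $p$ is a contact of $A_1$ and $A_0$, the polynomial $(z-c)^2$ is a mark of $A_1$, and $(z-q)^2$ is a mark of $A_0$.

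Apply Lemma \ref{lem:contact} with $A=A_1$ and $B=A_0$, and put $y=z-p$. We may take $\alpha_1=y^2$. Since $\ip{y^2}{y^2}=0$, the $\beta_j$ proportional to $y^2$ is not $\beta_1$, so we may take it to be $\beta_3$. Then $\alpha_2(p)=0$, and $\alpha_2=\mu y^2+\nu y$ with $\nu\ne0$.

The leaf of $A_0$ that shares $p$ has a mark $g$ with $g(p)=0$ and $g'(p)>0$. Indeed, $g=z$ if it is leaf $0$, and $g=(z-p')(z-p)$ if its interval is $[p',p]$. From $0\le\ip{\alpha_2}g=-\frac12\nu g'(p)$ we get $\nu<0$, and we rescale so that $\alpha_2=\mu y^2-y$. Pairing with $(z-q)^2\in K^*$ gives $\alpha_2(q)\ge0$, that is,
$$\mu\ge\frac1{q-p}.$$

Since $1\in K^*$, each $\alpha_j$ has a nonnegative coefficient of $z^2$, and for $\alpha_1$ and $\alpha_2$ it is positive. Since also $1\in K$, it follows that $\alpha_3$ is a positive constant. With $d=c-p$,
$$(z-c)^2=(1-2d\mu)\,\alpha_1+2d\,\alpha_2+d^2.$$
This polynomial lies in $K$, so $2d\mu\le1$, and therefore $c-p\le(q-p)/2$.

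The substitution $z\mapsto1-z$ preserves \eqref{eq:form} and turns the construction into that for the mirror image of the drawing. The same argument thus gives $q-c\le(q-p)/2$. Hence $c$ is the midpoint of $[p,q]$.
\qquad\end{proof}

\smallskip

\emph{Proof of Theorem} \ref{thm:main}.
Suppose $\rkp\Flat_v(P_T)\le12$ at every internal node of $T'$, and hang $T'$ from leaf $0$. By Proposition \ref{prop:out}, the neighbor of leaf $0$ divides the other leaves according to the two halves of $[0,1]$. Each later node likewise divides the leaves below it according to the two halves of their interval. This is how the nodes of $T$ divide them, so by induction $T'=T$. Together with Lemma \ref{lem:border} and Proposition \ref{prop:in}, this verifies the hypotheses of Lemma \ref{lem:criterion} for $k_0=12$.
\qquad$\square$

\subsection{Nearby distributions}
We close by returning to nonsingular parameters, and to the question of \cite{CFG21}. Distances are in total variation, though any norm would serve.

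\begin{corollary}\label{cor:near}
Let $T$ be a binary tree with $n\ge4$ leaves. Suppose that $k\ge12$, or that $k\ge4$ and $T$ is a caterpillar, or that $k\ge3$ and $n=4$. Then there is a $c>0$, depending on $T$ and $k$, such that the following hold for every $\epsilon>0$.
\begin{romannum}
\item Some distribution $Q$ arising from positive nonsingular parameters on $T$ is within $\epsilon$ of a probability distribution satisfying the invariants of all trees, and is at distance at least $c$ from every model space other than $\M_T$.
\item For each $T'\ne T$, some strictly positive distribution $Q'$ satisfies the invariants of $T'$ and of no other binary tree, is within $\epsilon$ of $\M_T$, and is at distance at least $c$ from every other model space, including $\M_{T'}$.
\end{romannum}
\end{corollary}

\begin{proof}
Let $P$ be the distribution given by Theorem \ref{thm:main}, Theorem \ref{thm:four}, or Proposition \ref{prop:quartet}, and let $2c$ be its distance to the union of the other model spaces. Positive nonsingular parameters are dense among stochastic ones, which gives (i).

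For (ii), $P$ has border rank at most $k$, and so is a limit of images of real parameters on $T'$. The real parameters whose images lie in the variety of some other tree form an algebraic set, which is proper by the last assertion of Proposition \ref{prop:nonsing}. Its complement is therefore dense. An image $Q'$ of parameters in this complement can thus be chosen as close to $P$ as we wish, and it is then strictly positive because $P$ is.
\qquad\end{proof}

\smallskip

Part (i) has a statistical reading. Given $N$ independent sites from $Q$, choosing the model space nearest to the empirical distribution recovers $T$ with high probability once $N$ exceeds a bound that does not depend on $\epsilon$. In contrast, consider any level-$\alpha$ test whose null hypothesis consists of all probability distributions in $\V_{T'}$. For every $T'$, it rejects with probability at most $\alpha+N\epsilon$.

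Theorems \ref{thm:three} and \ref{thm:main} place the least $k$ for which every binary tree can be isolated between $4$ and $12$. Whether four states suffice for all tree shapes remains open.

\end{document}
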